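# A short proof of the ℓ₀-sampling theorem for limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract** Cormode and Firmani showed that subsampling with a limited-independence hash function, followed by sparse recovery, draws a near-uniform element from the support of an integer vector. Their proof rests on a Chernoff bound for limited independence and on Indyk's theorem on min-wise hashing. We give a self-contained proof that needs neither. Suppose that the sparsity parameter is $s\ge 16\lceil\log(8/\delta)\rceil$, the hash function is at least $s/2$-wise independent, ties are broken at random, and the fingerprint prime is large enough. Using one inequality between binomial coefficients, we show that each of the $N$ non-zero coordinates is output with probability at least $(1-\delta)/N$. The success probability and the near-uniformity of the output both follow by summing this bound.

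**Keywords** ℓ₀-sampling · Limited independence · Min-wise hashing · Inclusion–exclusion

## 1 Introduction

A linear sketch stores a few linear measurements of a vector, so it can follow both insertions and deletions in little space. One of the most useful things to extract from a sketch is a random non-zero coordinate. This task, called ℓ₀-sampling, underlies algorithms for inverse distributions [7], dynamic geometric data [9] and dynamic graphs [1].

Cormode and Firmani [6] brought several constructions [7, 9, 12, 13] into one framework. Their main theorem concerns the sampler obtained from an arbitrary $k$-wise independent hash family and $s$-sparse recovery, where $k\ge s/2$ and $s=O(\log 1/\epsilon+\log 1/\delta)$. It states that the sampler succeeds with probability at least $1-\delta$, and then returns each of the $N$ non-zero coordinates with probability $(1\pm\epsilon)/N\pm\delta$.

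Their proof imports two results. The tail bound of Schmidt, Siegel and Srinivasan [16] shows that some subsample is neither empty nor too large. Indyk's theorem [11] shows that the item with the smallest hash value is nearly uniform. Most of the work lies in the proofs of these two results.

In this paper we replace both by a single lower bound: *each non-zero coordinate is output with probability at least $(1-\delta)/N$*. These $N$ bounds account for all but $\delta$ of the total probability, which leaves at most $\delta$ for failure and bias together. A lower bound is also easy to prove, because we may ignore every outcome in which the coordinate has a large hash value. Those are the outcomes for which proofs of min-wise independence use concentration inequalities. On the remaining outcomes, counting subsets is enough.

The counting devices are not new. Truncated inclusion–exclusion for a minimum hash value comes from Indyk [11], and binomial moments for an upper tail come from [16]. Our contribution is to show that one inequality combining them handles all the subsampling analysis.

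**Outline** Section 1.1 defines the problem and Sect. 2.1 specifies the sampler. The main argument is in Sect. 2.2. Section 2.3 verifies the recovery structure, and Sect. 2.4 deduces the theorem. Section 2.5 compares the proof with earlier ones.

### 1.1 The ℓ₀-sampling problem

Let $n\ge2$, and fix a non-zero vector $a\in\mathbb Z^n$ with entries in $[-u,u]$. Write $\operatorname{supp}a$ for the set of its non-zero coordinates, and $N=\|a\|_0=|\operatorname{supp}a|$. A vector is *$s$-sparse* if it has at most $s$ non-zero entries. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

**Definition 1** (ℓ₀-sampler) A sampler *succeeds* if it outputs a pair $(i,a_i)$ with $i\in\operatorname{supp}a$. It is an *$(\epsilon,\delta)$ ℓ₀-sampler* if it succeeds with probability at least $1-\delta$ and, conditioned on success, outputs each such pair with probability

$$(1\pm\epsilon)\frac1N\pm\delta. \tag{1}$$

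## 2 The ℓ₀-sampling process

The sampler of [6] restricts $a$ to a nested sequence of random subsets, keeps a recovery sketch of each restriction, and selects an item from a restriction that it can recover. The sketches are linear, so only the final vector $a$ matters to the analysis.

### 2.1 The sampler with k-wise independent hashing

Given $\delta\in(0,1)$, take integers

$$t=\lceil\log(8/\delta)\rceil,\qquad s\ge16t,\qquad k\ge s/2,\qquad m=\lceil\log n\rceil. \tag{2}$$

Let $h:[n]\to[n^3]$ be drawn from any $k$-wise independent family, so that its values at any $k$ or fewer distinct points are independent and uniform.

1. SAMPLING. For each level $j=0,\dots,m$, let $a(j)$ agree with $a$ at the coordinates $i$ with $h(i)\le n^32^{-j}$, and be zero elsewhere.
2. RECOVERY. Each $a(j)$ is stored in the $s$-sparse recovery structure of Sect. 2.3, whose randomness is independent of $h$. When queried, the structure returns a vector or `FAIL`.
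3. SELECTION. Obtain a non-zero vector by one of the two rules below, and fail if the rule gives none. Output the non-zero entry of this vector with the smallest value of $h$, breaking ties uniformly at random.

**Recovery level selection** Call a level $j$ *suitable* if

$$\min\{N,s/8\}\le N2^{-j}\le s/2. \tag{3}$$

For any $\tilde N\in[N,2N]$, the least $j\ge0$ with $\tilde N2^{-j}\le s/2$ is at most $m$ and is suitable. In particular, a suitable level exists. The level analyzed in [6], which has $s/4\le N2^{-j}\le s/2$, is also suitable.

We treat both selection rules of [6]. *Fixed-level recovery* queries one suitable level, chosen independently of the sampler's randomness. *Greedy-level recovery* needs no knowledge of $N$: it queries the levels in any fixed order until one returns a non-zero vector.

Two details above are not explicit in [6]. The first is level 0, without which a vector with $N=1$ would be missed at least half the time. The second is the rule for ties. If $N=2$ and ties go to the smaller index, then that index wins with probability $\frac12+\frac1{2n^3}$, which rules out (1) when $\epsilon,\delta\ll n^{-3}$. Random tie-breaking takes place at query time and needs no storage. Other tie rules are covered at the end of Sect. 2.4.

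### 2.2 Analysis of the ℓ₀-sampler

We model the tie-breaking by independent uniform variables $\xi_l\in[0,1)$, and give item $l$ the *key*

$$y_l=\frac{h(l)-\xi_l}{n^3}.$$

The keys are $k$-wise independent, uniform on $(0,1]$, and almost surely distinct. The selection step picks the recovered item with the smallest key. Item $l$ is kept at level $j$ exactly when $y_l\le q_j$, where $q_j=\lfloor n^32^{-j}\rfloor/n^3$. We have $q_0=1$, and $2^{-j-1}\le q_j\le2^{-j}$ because $2^m\le n^3$.

**Lemma 1** (Lower bound for one item) *Assume (2). Let $j$ be suitable and let $i\in\operatorname{supp}a$. Let $E_i$ be the event that $i$ has the smallest key in $\operatorname{supp}a$, that $i$ is kept at level $j$, and that $a(j)$ is $s$-sparse. Then*

$$\mathbf{Pr}[E_i]\ge\frac{1-\delta/4}{N}.$$

*Proof* Put $q=\min\{1,t/N\}$. Then $q\le q_j$. This is clear for $j=0$, and for $j\ge1$ condition (3) gives $q_j\ge s/(16N)\ge t/N$.

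Condition on $y_i=x$, where $0<x\le q$, so that $i$ is kept at level $j$. Among the other $N-1$ items of $\operatorname{supp}a$, let $X$ count those with key below $x$, and let $Z$ count those kept at level $j$. Then $E_i$ is the event that $X=0$ and $Z<s$. We claim that

$$\mathbf 1[X=0,\ Z<s]\ \ge\ \sum_{r=0}^{6t-1}(-1)^r\binom Xr\ -\ \binom Z{4t}\Big/\binom s{4t}. \tag{4}$$

Indeed, the sum equals 1 if $X=0$, and otherwise it telescopes by Pascal's rule to $-\binom{X-1}{6t-1}\le0$. The quotient is non-negative, and is at least 1 if $Z\ge s$.

We now take expectations in (4). The other keys are still uniform and $(k-1)$-wise independent, and $k\ge 6t$. Counting $r$-element subsets therefore gives, for $r<6t$,

$$\mathbf E\binom Xr=\binom{N-1}r x^r,\qquad \mathbf E\binom Zr=\binom{N-1}r q_j^{\,r}.$$

So the expected value of the sum is the binomial expansion of $(1-x)^{N-1}$ with the terms $r\ge6t$ left out. Since $Nx\le t$, each omitted term has absolute value at most $t^r/r!\le(et/r)^r\le2^{-r}$. Together they contribute at most $2^{1-6t}\le32^{-t}$.

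Since $Nq_j\le s/2$ and $4t\le s/4$, the expected value of the quotient is at most

$$\Big(\frac{Nq_j}{s-4t}\Big)^{4t}\le\Big(\frac23\Big)^{4t}\le5^{-t}.$$

As $32^{-t}+5^{-t}\le4^{-t}$, we obtain $\mathbf{Pr}[E_i\mid y_i=x]\ge(1-x)^{N-1}-4^{-t}$. Integrating over $0<x\le q$ gives

$$\mathbf{Pr}[E_i]\ \ge\ \frac{1-(1-q)^N-Nq\,4^{-t}}N\ \ge\ \frac{1-e^{-t}-t\,4^{-t}}N.$$

Both $e^{-t}$ and $t\,4^{-t}$ are at most $2^{-t}\le\delta/8$. □

### 2.3 Sparse recovery

We use the structure of [6, Sect. 2.3], which builds on Ganguly [10], together with the check on the whole vector that is proposed there. Its analysis is standard, and we include it to keep the proof self-contained. We also count the false positives, which are set aside in [6].

Let $\rho=\lceil\log(2s/\delta)\rceil$, and choose a prime

$$p>\max\{u,\ 4n(m+1)(2s\rho+1)/\delta\}. \tag{5}$$

Independently draw a uniform $z\in\mathbb Z_p$ and functions $f_1,\dots,f_\rho:[n]\to[2s]$ from a pairwise independent family. The levels may share these choices or make their own. The *fingerprint* of an integer vector $w$ is $\tau(w)=\sum_l w_lz^l \bmod p$.

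The structure for a vector $b$ holds $\tau(b)$ and an array with $\rho$ rows and $2s$ columns. Row $r$ distributes the coordinates of $b$ among its cells according to $f_r$. A cell that receives the subvector $w$ stores

$$\phi=\sum_l w_l,\qquad \iota=\sum_l l\,w_l,\qquad \tau(w).$$

At query time, the cell *reports* the entry $(\iota/\phi,\phi)$ if $\phi\ne0$, $\iota/\phi\in[n]$ and $\tau(w)\equiv\phi z^{\iota/\phi}\pmod p$. The distinct reported entries are assembled into a vector $b'$. The structure returns $b'$ if no two reports conflict and $\tau(b')=\tau(b)$. Otherwise it returns `FAIL`.

**Lemma 2** (Recovery) *Fix $h$ and a level $j$ such that $a(j)$ is $s$-sparse. With probability at least $1-3\delta/4$, every level $j'$ returns either $a(j')$ or* `FAIL`, *and level $j$ returns $a(j)$.*

*Proof* For the vector $b$ at any level, let $b^*$ keep those non-zero entries of $b$ that are the only non-zero entry of some cell. A non-zero entry of $a(j)$ shares its cell in a given row with probability at most $(s-1)/(2s)<1/2$. Hence $a(j)^*=a(j)$ except with probability at most $s2^{-\rho}\le\delta/2$.

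Now fix the functions $f_r$, write $e_l$ for the $l$th unit vector, and list the following vectors:

- $w-\phi e_{\iota/\phi}$, for each cell with $\|w\|_0\ge2$, $\phi\ne0$ and $\iota/\phi\in[n]$;
- $b-b^*$, for each level with $b\ne b^*$.

The list has at most $(m+1)(2s\rho+1)$ members and does not depend on $z$. Each member retains a non-zero entry of $a$, and $p>u$. Its fingerprint is therefore a non-zero polynomial in $z$ over $\mathbb Z_p$, with at most $n$ roots. By (5), none of these fingerprints vanishes, except with probability at most $\delta/4$.

If none vanishes, then the reporting cells are exactly those with one non-zero entry, and each reports that entry. So $b'=b^*$ at every level, and the final check passes exactly when $b^*=b$. Adding the two error probabilities completes the proof. □

### 2.4 Main result

**Theorem 1** *Let $\delta\in(0,1)$, $s\ge16\lceil\log(8/\delta)\rceil$ and $k\ge s/2$. Run the sampler of Sect. 2.1 on a non-zero vector $a\in\mathbb Z^n$ with entries in $[-u,u]$, using any $k$-wise independent family, either selection rule, and a prime satisfying (5). Then*

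$$\mathbf{Pr}[\text{output}=(i,a_i)]\ge\frac{1-\delta}N\qquad\text{for every } i\in\operatorname{supp}a. \tag{6}$$

*Consequently, the sampler succeeds with probability at least $1-\delta$ and, conditioned on success, outputs each $i\in\operatorname{supp}a$ with probability $\frac1N\pm\delta$. In particular, it is an $(\epsilon,\delta)$ ℓ₀-sampler for every $\epsilon\ge0$.*

*Proof* Let $j$ be the queried level under the fixed-level rule, and any suitable level under the greedy rule. Suppose that $E_i$ and the conclusion of Lemma 2 both hold. Then either rule obtains a correctly recovered non-zero vector $a(j')$. Levels are defined by thresholds on the keys, so every non-zero $a(j')$ contains the item of $\operatorname{supp}a$ with the smallest key. The output is therefore $(i,a_i)$.

The event $E_i$ depends only on the keys, which are independent of the randomness used for recovery. By Lemmas 1 and 2, the output is thus $(i,a_i)$ with probability at least $(1-\delta/4)(1-3\delta/4)/N\ge(1-\delta)/N$. This proves (6).

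Summing (6) over $i$ gives the success probability. Conditioning on success can only increase the probabilities in (6), and the resulting probabilities $\pi_i$ sum to at most 1. Hence

$$\frac{1-\delta}N\ \le\ \pi_i\ \le\ 1-(N-1)\frac{1-\delta}N\ \le\ \frac1N+\delta. \qquad\square$$

This contains Theorem 1 of [6], and shows that $s$ need not depend on $\epsilon$. The last step works equally well if we condition only on the sampler not reporting failure. Moreover, the total deficit $\sum_i\max\{0,1/N-\pi_i\}$ is at most $\delta$, so the conditional output distribution is within $\delta$ of uniform in total variation distance.

The space bound of [6] follows as well.

**Corollary 1** *Let $c>0$ be a constant. For integer vectors whose entries stay polynomially bounded in $n$, there is a $(0,n^{-c})$ ℓ₀-sampler that uses $O(\log^4n)$ bits.*

*Proof* Pad $n$ to a power of two, and use the greedy rule with $\delta=n^{-c}$. Let $s$ be the least power of two allowed by (2), let $k=s/2$, and let $p$ be the least prime allowed by (5). There are $O(\log n)$ levels, each with $2s\rho=O(\log^2n)$ cells of $O(\log n)$ bits. Random polynomials over fields of characteristic two provide $h$ and the shared functions $f_r$ in $O(\log^2n)$ bits. □

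**Other tie rules** Given $y_i=x$, the probability that another item of the support has the same hash value as $i$ is at most $(N-1)/n^3<n^{-2}$. Excluding this event from $E_i$ lowers the integral in Lemma 1 by at most $t/(Nn^2)$. The conclusions of Theorem 1 therefore hold for an arbitrary tie rule, with $\delta$ replaced by $\delta+t/n^2$.

### 2.5 Comparison with previous results

#### 2.5.1 Full independence

Jowhari, Sağlam and Tardos [12] use fully random subsets. Uniformity then follows from symmetry, and success from the ordinary Chernoff bound. They reduce the randomness with Nisan's generator [14]. Their sampler uses less space than the one above, but their argument gives no guarantee for an arbitrary $k$-wise independent family.

#### 2.5.2 Limited independence

The simplest earlier proof of the theorem that we know is that of [6], completed by proofs of the tail bound of [16] and of Indyk's theorem. A recent proof of the latter, in a more general form, is given by Chen, Huang, Li and Wang [5, Sect. 2.1]. The table compares that route with ours. The recovery argument is common to both.

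| Task | In [6], completed by [16] and [5] | Here |
|---|---|---|
| Small hash values | Inclusion–exclusion from both sides | The sum in (4) |
| Level not too large | Chernoff bound of [16] | The quotient in (4) |
| Level not empty | Chernoff bound of [16] | No separate argument |
| Large hash values | Bellare–Rompel inequality [4] and a dyadic summation | Not needed |
| Finite hash range | Separate estimate for a fully random function | Not needed with random ties |

The saving comes from proving only what the sampler requires. Indyk's theorem includes the relative upper bound $(1+\epsilon)/N$ on the probability of having the smallest hash value. We neither use nor reprove that bound, and (1) does not ask for it.

Lemma 1 is closest to the small-value part of the arguments in [11] and [5], and the ratio 6 between the truncation order and $Nq$ also appears in [5]. In their analysis of tabulation hashing, Pătraşcu and Thorup [15] remark that the lower bound is the easier half of min-wise independence. Dahlgaard and Thorup [8] also prove such a lower bound by integrating over small hash values only. The passage from pointwise lower bounds to total variation is familiar from separation distance for Markov chains [2].

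Barkay, Porat and Shalem [3] also avoid min-wise hashing. They return an entire recovered level as a sample with limited independence, and control its size by a high-moment inequality. This is a different guarantee from the single near-uniform item considered here.

#### 2.5.3 Pairwise independence

The sampler of Frahling, Indyk and Sohler [9] has an elementary analysis that uses only pairwise independence. It needs $O(\epsilon^{-1}\log 1/\delta)$ repetitions, so it does not give the logarithmic dependence on the accuracy that the theorem of [6] asserts.

## 3 Concluding remarks

The success probability and the output distribution of the Cormode–Firmani sampler both follow from the lower bound (6). Apart from the routine verification of sparse recovery, its proof consists of taking the expectation of (4) and integrating once. The recovery structure enters only through Lemma 2, so the same proof applies to any other structure with that guarantee.
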